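# A One-Step Proof of the Generalized S-Procedure for LMIs With Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this letter, we give a direct proof of a sufficient condition of Alamo, Mammarella, Dabbene and Sznaier for a Linear Matrix Inequality (LMI) that depends quadratically on an uncertain vector to hold on an intersection of centered ellipsoids. The proof evaluates the condition at a single vector. It needs no auxiliary lemma, no matrix square root and no invertibility of the multipliers. The underlying principle is classical, and the contribution is the shortened argument. The same evaluation admits further skew-symmetric variables, which enlarge the certified radius by a factor $\sqrt m$ on an explicit example with $m$ uncertain parameters.**

***Index Terms*—Linear matrix inequalities, S-procedure, robust semidefinite programming.**

## I. Introduction

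Many robustness requirements in control ask that an LMI $L(X,\mathbf w)\prec0$ in a decision variable $X$ hold for every value of an uncertain vector $\mathbf w\in\mathcal W$ [1]. Since this amounts to infinitely many constraints, one looks for a single LMI, free of $\mathbf w$, that implies them all.

The usual tool is the S-procedure [1, Sec. 2.6.3], or its matrix version [2], which assigns a scalar multiplier to each quadratic constraint on $\mathbf w$. For quadratic dependence on $\mathbf w$ and an intersection of centered ellipsoids, Alamo *et al.* [3, Th. 2] obtain a less conservative condition by using matrix multipliers and skew-symmetric variables. Their proof first represents each ellipsoid exactly by a family of Quadratic Matrix Inequalities (QMIs), and then applies an S-procedure lemma to these representations.

Multipliers of this kind have a long history. For one real parameter, they are the $D$–$G$ scalings of [4]. For affine dependence on a ball, a matrix multiplier appears in [5] (see also [6, Prop. 2.16]). Matrix sum-of-squares certificates for general polynomial dependence are developed in [7]. The argument closest to ours is that of Holicki and Scherer [8, Cor. 3, Secs. 4.2 and 4.4], who verify Kronecker-product and skew-symmetric multipliers for one repeated scalar uncertainty by direct multiplication.

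In this letter, we prove the whole of [3, Th. 2] with one chain of scalar inequalities, bypassing the QMI representations. The idea of evaluating a certificate on the constraint set is common to the works above, and we do not claim it as new.

Section II fixes the setting and Section III contains the proof. Section IV compares it with earlier arguments and records an extension, which Section V illustrates. Only Sections II and III are needed for the main result.

*Notation:* All matrices are real. The symmetric $n\times n$ matrices form the set $\mathcal S^n$, and $\mathcal S^n_+$ is its positive semidefinite cone. We write $\mathbb I_n$ for the identity, $\otimes$ for the Kronecker product and $\operatorname{tr}$ for the trace. A matrix $F$ is skew-symmetric if $F^\top=-F$, in which case $x^\top Fx=0$ for every $x$.

## II. Problem Formulation

Given $Q_1,\dots,Q_s\in\mathcal S^m$, the uncertainty set is

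$$\mathcal W=\{\mathbf w\in\mathbb R^m:\ \mathbf w^\top Q_j\mathbf w\le1,\ j=1,\dots,s\}.$$

Given $M(X)\in\mathcal S^{(m+1)n}$, the uncertain matrix is

$$L(X,\mathbf w)=\begin{bmatrix}\mathbb I_n\\ \mathbf w\otimes\mathbb I_n\end{bmatrix}^\top M(X)\begin{bmatrix}\mathbb I_n\\ \mathbf w\otimes\mathbb I_n\end{bmatrix}.\tag{1}$$

The multipliers $H_1,\dots,H_s\in\mathcal S^n$ and $F_1,\dots,F_m\in\mathbb R^{n\times n}$ are collected in

$$N=\begin{bmatrix}-\sum_{j=1}^sH_j&F\\ F^\top&\sum_{j=1}^sQ_j\otimes H_j\end{bmatrix},\qquad F=\begin{bmatrix}F_1&\cdots&F_m\end{bmatrix}.\tag{2}$$

## III. Direct Proof of the Robust Feasibility Condition

The following statement contains [3, Th. 2], where it is also assumed that $Q_j\succeq0$ and $H_j\succ0$.

**Theorem 1:** Given $X$, suppose that there exist $H_1,\dots,H_s\in\mathcal S^n_+$ and skew-symmetric $F_1,\dots,F_m$ such that

$$M(X)-N\prec0.\tag{3}$$

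Then $L(X,\mathbf w)\prec0$ for all $\mathbf w\in\mathcal W$.

*Proof:* Let $\mathbf w\in\mathcal W$ and $0\ne x\in\mathbb R^n$, and stack $x,w_1x,\dots,w_mx$ into a vector $\xi\ne0$. By (1), (3) and (2), in this order,

$$x^\top L(X,\mathbf w)x=\xi^\top M(X)\xi<\xi^\top N\xi=\sum_{j=1}^s\underbrace{(\mathbf w^\top Q_j\mathbf w-1)}_{\le0}\,\underbrace{x^\top H_jx}_{\ge0}+2\sum_{i=1}^mw_i\underbrace{x^\top F_ix}_{=0}\le0.\tag{4}$$

∎

The expansion of $\xi^\top N\xi$ is plain block multiplication. The upper-left block of $N$ gives $-\sum_jx^\top H_jx$, and the blocks $F$ and $F^\top$ give the last sum. The $(i,k)$ block of $Q_j\otimes H_j$ gives $w_iw_k(Q_j)_{ik}\,x^\top H_jx$, and these terms add up to $(\mathbf w^\top Q_j\mathbf w)\,x^\top H_jx$.

**Remark 1:** The scalar S-procedure is the case $H_j=\tau_j\mathbb I_n$, $F=0$, so (3) is never more conservative than it. In general, (4) uses the scalar multipliers $\tau_j(x)=x^\top H_jx$, which may vary with the direction $x$. Direction-dependent multipliers also appear in [9, Prop. 2]. Allowing singular $H_j$ certifies no additional $X$, because the strict inequality (3) survives replacing each $H_j$ by $H_j+\varepsilon\mathbb I_n$ for small $\varepsilon>0$.

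## IV. Improvement With Respect to Earlier Arguments

### A. Steps That Are Removed

The proof in [3] has four parts.

1. An S-procedure for QMIs is proved by contradiction [3, Lemma 1].
2. An ellipsoid is written as a QMI with identity multiplier [3, Prop. 1].
3. A general multiplier $H\succ0$ is reduced to the identity, by a congruence with $\mathbb I_{m+1}\otimes H^{1/2}$ and the invertibility of $H^{1/2}$ [3, Th. 1].
4. The matrix $N$ is split into $s$ matrices, one per ellipsoid, with all the $F_i$ assigned to the first, and the lemma of part 1 is applied.

These parts establish that each ellipsoid *equals* the solution set of a QMI. The conclusion only requires the sign of one number, $\xi^\top N\xi$, and (4) computes that number for all the constraints at once. The square root, the reduction to the identity, the splitting and the separate lemma all disappear.

The representation result is not lost. For $s=1$ and $H_1\succ0$, the expansion $\xi^\top N\xi=(\mathbf w^\top Q_1\mathbf w-1)\,x^\top H_1x$ holds for every $\mathbf w\in\mathbb R^m$. It is nonpositive for all $x$ exactly when $\mathbf w\in\mathcal W$, which is [3, Th. 1].

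The proof in [3] is the only one we know in print for this statement. One could also derive the theorem by recognizing (3) as a degree-two certificate in the sense of [7], or by extending the calculation of [8] to vector parameters. Once their general setting is stripped away, both routes reduce to (4). Relative to them, our proof saves that setting and is not a different method.

### B. Additional Skew-Symmetric Variables

In (4), the $F_i$ enter only through $x^\top F_ix=0$. Skew-symmetric blocks can therefore be placed elsewhere as well. This is the familiar non-uniqueness of Gram matrices [7], and slack variables of the same type are used in [10].

**Corollary 1:** Let $K\in\mathcal S^{mn}$ have skew-symmetric $n\times n$ blocks $K_{ik}$. Then Theorem 1 remains true with (3) replaced by

$$M(X)-N-\begin{bmatrix}0&0\\0&K\end{bmatrix}\prec0.\tag{5}$$

*Proof:* The only new term in (4) is $\sum_{i,k}w_iw_k\,x^\top K_{ik}x=0$. ∎

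## V. Analytic Example

We now show that (5) can be strictly less conservative than (3), even for affine dependence on a ball. We use anticommuting matrices, a standard source of extremal examples for the ball [11], [12].

Let $m\ge2$, and let $A_1,\dots,A_m\in\mathcal S^n$ satisfy $A_i^2=\mathbb I_n$ and $A_iA_k=-A_kA_i$ for $i\ne k$. For $m=2$, take

$$\sigma_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad\sigma_2=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

From a family of length $m$, the matrices $A_i\otimes\sigma_1$ and $\mathbb I_n\otimes\sigma_2$ form one of length $m+1$, so such families exist for every $m$.

Put $A=[A_1\ \cdots\ A_m]$ and, for $r>0$, choose

$$s=1,\qquad Q_1=r^{-2}\mathbb I_m,\qquad M=\begin{bmatrix}-\mathbb I_n&\tfrac12A\\ \tfrac12A^\top&0\end{bmatrix}.$$

Then $\mathcal W$ is the ball of radius $r$, and $L(\mathbf w)=-\mathbb I_n+\sum_iw_iA_i$.

**Proposition 1:** For these data:

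(i) $L(\mathbf w)\prec0$ on $\mathcal W$ if and only if $r<1$;

(ii) condition (3) is feasible if and only if $r<1/\sqrt m$;

(iii) condition (5) is feasible if and only if $r<1$.

*Proof:* (i) Since $(\sum_iw_iA_i)^2=\|\mathbf w\|^2\mathbb I_n$, every eigenvalue of $\sum_iw_iA_i$ equals $\|\mathbf w\|$ or $-\|\mathbf w\|$. As $\mathcal W=-\mathcal W$, the largest eigenvalue of $L(\mathbf w)$ over $\mathcal W$ is $r-1$.

(ii) Suppose that (3) holds. Let $t=r/\sqrt m$ and $Y=[\mathbb I_n\ \ tA]^\top$, which has full column rank. Then

$$Y^\top MY=(tm-1)\mathbb I_n,\qquad Y^\top NY=-H_1+t\sum_{i=1}^m(F_iA_i+A_iF_i^\top)+\frac1m\sum_{i=1}^mA_iH_1A_i.$$

The product of a skew-symmetric and a symmetric matrix has zero trace, and $\operatorname{tr}(A_iH_1A_i)=\operatorname{tr}H_1$. Hence $\operatorname{tr}(Y^\top NY)=0$. Taking the trace of $Y^\top(M-N)Y\prec0$ gives $tm<1$, that is, $r<1/\sqrt m$.

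Conversely, for $H_1=\frac12\mathbb I_n$ and $F=0$,

$$2(N-M)=\begin{bmatrix}\mathbb I_n&-A\\-A^\top&r^{-2}\mathbb I_{mn}\end{bmatrix}.$$

Its Schur complement is $\mathbb I_n-r^2AA^\top=(1-mr^2)\mathbb I_n$, so it is positive definite when $r<1/\sqrt m$.

(iii) Necessity follows from Corollary 1 and (i). For $r<1$, pick $h$ with $r^2/2<h<1/2$, and set

$$H_1=h\mathbb I_n,\qquad F=0,\qquad K=\tfrac12(A^\top A-\mathbb I_{mn}).$$

The diagonal blocks of $K$ vanish, and its other blocks $\frac12A_iA_k$ are skew-symmetric. The negative of the matrix in (5) equals

$$\frac12\begin{bmatrix}\mathbb I_n\\-A^\top\end{bmatrix}\begin{bmatrix}\mathbb I_n&-A\end{bmatrix}+\begin{bmatrix}(\frac12-h)\mathbb I_n&0\\0&(\frac h{r^2}-\frac12)\mathbb I_{mn}\end{bmatrix}\succ0.$$

∎

## VI. Conclusion

The generalized S-procedure of [3] follows from evaluating its LMI at the vector $(x,w_1x,\dots,w_mx)$, with no intermediate result. The same evaluation permits skew-symmetric variables in every off-diagonal block. These make the test exact on the example of Section V, although we make no claim of exactness in general.
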